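# A SHORT PROOF OF SEQUENTIAL EFFICIENCY CONDITIONS FOR CONVEX–CONCAVE MULTIOBJECTIVE FRACTIONAL PROGRAMS IN REFLEXIVE SPACES

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Moustaid, Laghdir, Dali and Rikouane that characterizes the efficient solutions of a multiobjective fractional program by sequential conditions, with no constraint qualification. The setting is theirs: reflexive Banach spaces, continuous convex numerators and concave denominators (nonnegative and positive, respectively, on the feasible set), and closed convex constraint data. We reduce the theorem to a statement about two convex sets, whose proof rests on one inequality with four nonnegative terms. The proof also shows that the subgradients of the objective data can be fixed at the solution itself. One equality is misprinted in the published statement. We prove the corrected equivalence, and show that the printed conditions are necessary but not sufficient.

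*AMS 2010 Subject Classification:* 90C32, 90C46

*Keywords:* Multiobjective fractional programming; Efficient solution; Normal cone; Sequential optimality conditions

## 1. Introduction

This paper concerns the problem

$$(\mathrm P)\qquad \inf_{\substack{x\in C\\ h(x)\in -Y_+}}\left\{\frac{f_1(x)}{g_1(x)},\dots,\frac{f_p(x)}{g_p(x)}\right\}$$

under the following assumptions.

**(H)** $X$ and $Y$ are real reflexive Banach spaces, $C\subset X$ is a nonempty closed convex set, and $Y_+\subset Y$ is a nonempty closed convex cone. The mapping $h:X\to Y\cup\{+\infty_Y\}$ is proper, $Y_+$-convex and $Y_+$-epi-closed. The functions $f_i,-g_i:X\to\mathbb R$ are convex and lower semicontinuous, with $f_i\ge0$ and $g_i>0$ on the feasible set $C\cap h^{-1}(-Y_+)$.

A feasible point is *efficient* if no feasible point makes one of the ratios smaller without making another larger.

An efficient point need not have Lagrange multipliers. Moustaid, Laghdir, Dali and Rikouane [7, Theorem 4.2] showed that it can still be characterized by sequences of subgradients at nearby points. They first extend the Hiriart-Urruty–Phelps formula [4] to several functions. They then use the Brøndsted–Rockafellar theorem to replace $\varepsilon$-subgradients by exact ones, derive a sequential sum and composition rule, and apply it to a scalar problem. The same passage from approximate to exact subgradients is used in [1, 8, 11]. The other known route to such calculus rules is penalization (see Penot [9] and [10, Chapter 3]), and it is the closest to ours.

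Our aim is to prove the theorem of [7] without any sequential calculus for functions. The objective data are continuous, so they can be linearized at the solution before any limit is taken. What remains is one linear functional and two closed convex sets. We penalize the distance between a point of each set, and evaluate the resulting optimality inequality at two arguments. The first evaluation gives the convergence of the points and all the complementarity limits together. The second gives the convergence of the sum of the normals.

Thus $\varepsilon$-subdifferentials, conjugate functions and the theorems of Ekeland and Brøndsted–Rockafellar are not needed. In contrast with the penalization of general convex functions, there are no extended-valued functions to bound from below and no function values to control along the minimizers. The subdifferential of the penalty is never computed.

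Several ingredients come from earlier work. The statement about two sets (Theorem 3.1) is a special case of the sequential sum rule of [9, 11], and we prove it in full. Mordukhovich and Nam [6, Theorem 2.5] minimize a distance over a product of two convex sets, using Ekeland's principle, and they suggest a geometric approach to sequential calculus. A fixed subgradient of a continuous objective appears in the multiplier rules of Jeyakumar, Lee and Dinh [5]. The parametric treatment of ratios goes back to Dinkelbach [2], and the scalarization and the mapping $H$ of Section 4 are those of [7]. Our contribution is the shorter argument.

Section 2 collects the elementary facts that we use. Section 3 treats the two sets, and Section 4 proves the main theorem. Section 5 is not needed for that proof. It recovers the calculus rule of [7] and examines a misprint in the statement of [7, Theorem 4.2].

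## 2. Preliminaries

Products of Banach spaces carry the sum norm, and arrows denote norm convergence. We write $\partial$ for the subdifferential of convex analysis. For a convex subset $D$ of a Banach space $E$ and $\bar z\in D$, we put

$$N(\bar z,D):=\{z^*\in E^*:\ \langle z^*,z-\bar z\rangle\le0,\ \forall z\in D\}.$$

The normal cone to a product is the product of the normal cones.

Let $K$ be a nonempty closed convex cone in a Banach space $Z$, and let $K^*$ be the set of elements of $Z^*$ that are nonnegative on $K$. For $H:X\to Z\cup\{+\infty_Z\}$, put

$$\operatorname{dom}H:=H^{-1}(Z),\qquad \operatorname{epi}H:=\{(x,H(x)+k):\ x\in\operatorname{dom}H,\ k\in K\}.$$

The mapping $H$ is proper, $K$-convex and $K$-epi-closed when $\operatorname{epi}H$ is nonempty, convex and closed. For $v^*\in Z^*$, the function $-v^*\circ H$ takes the value $+\infty$ outside $\operatorname{dom}H$, even if $v^*=0$.

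**Lemma 2.1.** *Let $u\in\operatorname{dom}H$, $v\in Z$ and $(u^*,v^*)\in X^*\times Z^*$.*

*i) If $k\in K$ and $v^*\in N(k,K)$, then $\langle v^*,k\rangle=0$ and $v^*\in-K^*$.*

*ii) If $(u,v)\in\operatorname{epi}H$ and $(u^*,v^*)\in N((u,v),\operatorname{epi}H)$, then $v^*\in-K^*$ and*

$$u^*\in\partial(-v^*\circ H)(u),\qquad \langle v^*,H(u)-v\rangle=0.\tag{1}$$

*iii) If (1) holds, then $\langle u^*,x-u\rangle+\langle v^*,H(x)-v\rangle\le0$ for all $x\in\operatorname{dom}H$.*

*Proof.* i) Testing the normal inequality at $0$ and $2k$ gives $\langle v^*,k\rangle=0$. The inequality then says that $v^*\le0$ on $K$.

ii) Put $k:=v-H(u)\in K$. Testing at the points $(x,H(x)+k)$ gives the inclusion in (1). Testing at the points $(u,H(u)+k')$ with $k'\in K$ gives $v^*\in N(k,K)$, so i) applies.

iii) Add the equality in (1) to the subgradient inequality. □

We use three textbook facts (see [3, Chapters I and II]).

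- A finite lower semicontinuous convex function on a Banach space is continuous.
- On a reflexive space, a continuous convex function with bounded sublevel sets attains its minimum over every nonempty closed convex set.
- The Moreau–Rockafellar sum rule holds. We need only its consequence below, for functions that are continuous everywhere.

**Theorem 2.2.** ([3, Chapter I, Proposition 5.6]) *Let $\psi_1,\dots,\psi_m:E\to\mathbb R$ be convex and continuous. If $\bar z$ minimizes their sum over a closed convex set $D\subset E$, then there exist $z_j^*\in\partial\psi_j(\bar z)$ such that $-\sum_j z_j^*\in N(\bar z,D)$.*

## 3. Sequential normal cone calculus

The absence of a constraint qualification is dealt with entirely in the following result.

**Theorem 3.1.** *Let $A$ and $B$ be closed convex subsets of a reflexive Banach space $E$. Let $\bar z\in A\cap B$ and $z^*\in N(\bar z,A\cap B)$. Then there exist $a_n\in A$, $b_n\in B$, $a_n^*\in N(a_n,A)$ and $b_n^*\in N(b_n,B)$ such that*

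$$a_n,b_n\to\bar z,\qquad a_n^*+b_n^*\to z^*,\qquad \langle a_n^*,a_n-\bar z\rangle\to0,\qquad\langle b_n^*,b_n-\bar z\rangle\to0 .$$

*Proof.* After a translation, $\bar z=0$. For $n\ge1$, the function

$$J_n(a,b):=\|a\|^2+n\|a-b\|-\langle z^*,a\rangle$$

is convex and continuous, with bounded sublevel sets. Let $(a_n,b_n)$ minimize it over $A\times B$. Theorem 2.2 with $m=1$ gives $a_n^*\in N(a_n,A)$ and $b_n^*\in N(b_n,B)$ such that

$$J_n(a_n,b_n)\le J_n(a,b)+\langle a_n^*,a-a_n\rangle+\langle b_n^*,b-b_n\rangle,\qquad\forall a,b\in E.\tag{2}$$

First take $(a,b)=(0,0)$ in (2):

$$\|a_n\|^2+n\|a_n-b_n\|+\langle a_n^*,a_n\rangle+\langle b_n^*,b_n\rangle\le\langle z^*,a_n\rangle.\tag{3}$$

The four terms on the left are nonnegative, because $0\in A\cap B$. Hence $\|a_n\|\le\|z^*\|$ and $\|a_n-b_n\|\le\|z^*\|^2/n$. Since $A$ and $B$ are weakly closed, every weak limit of a subsequence of $(a_n)$ lies in $A\cap B$, where $z^*\le0$. By reflexivity, $\limsup_n\langle z^*,a_n\rangle\le0$. So all four terms in (3) tend to $0$.

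Next take $(a,b)=(a_n+d,b_n+d)$ in (2), with $d\in E$:

$$\langle z^*-a_n^*-b_n^*,d\rangle\le\|a_n+d\|^2-\|a_n\|^2\le(2\|a_n\|+\|d\|)\,\|d\| .$$

Dividing by $\|d\|$ and letting $d\to0$ along each ray, we get $\|z^*-a_n^*-b_n^*\|\le2\|a_n\|\to0$. □

## 4. Sequential optimality conditions for efficiency

For a feasible point $\bar x$ of (P) and $i=1,\dots,p$, we write

$$\nu_i:=\frac{f_i(\bar x)}{g_i(\bar x)}\ge0,\qquad\varphi_i:=f_i-\nu_ig_i .$$

The components of a vector $\lambda_n\in\mathbb R^p$ are denoted by $\lambda_{i,n}$.

**Theorem 4.1.** *Assume (H). A feasible point $\bar x$ is an efficient solution of (P) if and only if there exist sequences*

$$x_{i,n},w_{i,n}\in X,\quad c_n\in C,\quad y_n\in-Y_+,\quad (u_n,v_n)\in\operatorname{epi}h,\quad\alpha_n\in-\mathbb R^p_+,\quad\beta_n\in\mathbb R^p,$$

$$x^*_{i,n},w^*_{i,n},c_n^*,u_n^*\in X^*,\quad y_n^*\in Y_+^*,\quad v_n^*\in-Y_+^*,\quad\gamma_n\in\mathbb R^p_+,\quad\lambda_n\in-\mathbb R^p_+$$

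*such that, for $i=1,\dots,p$,*

$$\begin{cases}
x_{i,n},w_{i,n}\to\bar x,\quad x^*_{i,n}\in\partial f_i(x_{i,n}),\quad w^*_{i,n}\in\partial(-\nu_ig_i)(w_{i,n}),\\
f_i(x_{i,n})-\langle x^*_{i,n},x_{i,n}-\bar x\rangle\to f_i(\bar x),\\
-\nu_ig_i(w_{i,n})-\langle w^*_{i,n},w_{i,n}-\bar x\rangle\to-\nu_ig_i(\bar x),
\end{cases}\tag{4}$$

$$c_n,u_n\to\bar x,\qquad y_n,v_n\to h(\bar x),\qquad\alpha_n,\beta_n\to0,\tag{5}$$

$$c_n^*\in N(c_n,C),\qquad\langle y_n^*,y_n\rangle+\langle\gamma_n,\alpha_n\rangle=0,\tag{6}$$

$$\begin{cases}
u_n^*\in\partial\big(-v_n^*\circ h-\sum_{i}\lambda_{i,n}\varphi_i\big)(u_n),\\
\langle v_n^*,h(u_n)-v_n\rangle+\sum_{i}\lambda_{i,n}\big(\varphi_i(u_n)-\beta_{i,n}\big)=0,
\end{cases}\tag{7}$$

$$\sum_{i}(x^*_{i,n}+w^*_{i,n})+c_n^*+u_n^*\to0,\qquad y_n^*+v_n^*\to0,\qquad\gamma_n+\lambda_n\to0,\tag{8}$$

$$\begin{cases}
\langle c_n^*,c_n-\bar x\rangle\to0,\\
\langle y_n^*,y_n-h(\bar x)\rangle+\langle\gamma_n,\alpha_n\rangle\to0,\\
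\langle u_n^*,u_n-\bar x\rangle+\langle v_n^*,v_n-h(\bar x)\rangle+\langle\lambda_n,\beta_n\rangle\to0.
\end{cases}\tag{9}$$

*Moreover, if $\bar x$ is efficient, one can take $x_{i,n}=w_{i,n}=\bar x$, with $x^*_{i,n}$ and $w^*_{i,n}$ independent of $n$.*

*Proof.* The functions $f_i$ and $-\nu_ig_i$ are convex and continuous. Put $K:=Y_+\times\mathbb R^p_+$ and $H:=(h,\varphi_1,\dots,\varphi_p)$, with $\operatorname{dom}H:=\operatorname{dom}h$. The subsets

$$A:=C\times(-K),\qquad B:=\operatorname{epi}H=\{(u,v,\beta):\ (u,v)\in\operatorname{epi}h,\ \varphi_i(u)\le\beta_i\ \ \forall i\}$$

of the reflexive space $X\times Y\times\mathbb R^p$ are closed and convex, and both contain $\bar z:=(\bar x,h(\bar x),0)$.

The closed convex set $D:=\{x\in C:(x,0,0)\in B\}$ consists of the feasible points at which all the $\varphi_i$ are nonpositive. At a feasible point $x$, the number $\varphi_i(x)$ has the sign of $f_i(x)/g_i(x)-\nu_i$. Therefore

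$$\bar x\text{ is efficient}\iff\sum_i\varphi_i(x)\ge0=\sum_i\varphi_i(\bar x),\quad\forall x\in D.\tag{10}$$

In both directions we group the sequences as

$$a_n=(c_n,y_n,\alpha_n),\quad a_n^*=(c_n^*,y_n^*,\gamma_n),\quad b_n=(u_n,v_n,\beta_n),\quad b_n^*=(u_n^*,v_n^*,\lambda_n).$$

$(\Longrightarrow)$ By (10) and Theorem 2.2, there exist $x_i^*\in\partial f_i(\bar x)$ and $w_i^*\in\partial(-\nu_ig_i)(\bar x)$ such that $s^*:=\sum_i(x_i^*+w_i^*)$ belongs to $-N(\bar x,D)$. The constant sequences $x_{i,n}=w_{i,n}=\bar x$, $x^*_{i,n}=x_i^*$, $w^*_{i,n}=w_i^*$ satisfy (4).

The first coordinate of any point of $A\cap B$ lies in $D$, so $z^*:=(-s^*,0,0)\in N(\bar z,A\cap B)$. Take $a_n,b_n,a_n^*,b_n^*$ from Theorem 3.1. In coordinates, its conclusions read as follows.

- The limits $a_n,b_n\to\bar z$ and $a_n^*+b_n^*\to z^*$ are (5) and (8).
- By Lemma 2.1 i) for the cone $-K$, the inclusion $a_n^*\in N(a_n,A)$ gives (6) and $(y_n^*,\gamma_n)\in K^*=Y_+^*\times\mathbb R^p_+$.
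- By Lemma 2.1 ii), the inclusion $b_n^*\in N(b_n,B)$ gives (7) and $(v_n^*,\lambda_n)\in-K^*$.
- The first two expressions in (9) are nonnegative by normality, and their sum is $\langle a_n^*,a_n-\bar z\rangle\to0$. The third is $\langle b_n^*,b_n-\bar z\rangle\to0$.

$(\Longleftarrow)$ Fix $x\in D$ and put $z:=(x,H(x))\in A$. Condition (6) and the signs of $y_n^*$ and $\gamma_n$ give $\langle a_n^*,z-a_n\rangle\le0$. Condition (7) and Lemma 2.1 iii) give $\langle b_n^*,z-b_n\rangle\le0$. Adding these and using (9), we obtain

$$0\ge\langle a_n^*+b_n^*,z-\bar z\rangle+o(1).$$

By (4) and $\varphi_i(\bar x)=0$,

$$\sum_i\varphi_i(x)\ge\Big\langle\sum_i(x^*_{i,n}+w^*_{i,n}),\,x-\bar x\Big\rangle+o(1).$$

The sum of the two right-hand sides tends to $0$ by (8). Hence $\sum_i\varphi_i(x)\ge0$, and $\bar x$ is efficient by (10). □

**Remark 4.2.** Apart from its last sentence, Theorem 4.1 is [7, Theorem 4.2] with two adjustments, both taken from the proof given there.

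First, that proof uses the closedness of $C$, which the statement omits. It cannot be dropped. Take $C=\{(s,t)\in\mathbb R^2:t>0\}\cup\{(0,0)\}$, $Y=\mathbb R$, $Y_+=\mathbb R_+$, $h(s,t)=t$, $f_i(s,t)=e^s$ and $g_i=1$. The origin is the only feasible point, so it is efficient. The first coordinate of $x^*_{i,n}$ tends to $1$, that of $u_n^*$ is nonnegative, and those of $w^*_{i,n}$ and $c_n^*$ vanish. So (8) cannot hold.

Second, the statement in [7] prints the equality in (7) as

$$\langle v_n^*,h(u_n)\rangle+\sum_i\lambda_{i,n}\big(\varphi_i(u_n)-\beta_{i,n}\big)=0.\tag{11}$$

The missing term $-\langle v_n^*,v_n\rangle$ is present in its proof, in the line following formula (21) there.

## 5. Complements and an example

Although it was not needed above, the calculus rule [7, Theorem 3.2] also follows from Theorem 3.1.

**Corollary 5.1.** *Let $X$, $Y$, $Y_+$ and $h$ be as in (H). Let $\psi_1,\dots,\psi_m:X\to\mathbb R\cup\{+\infty\}$ and $g:Y\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, with $g(y)\le g(y+k)$ for all $y\in Y$ and $k\in Y_+$. Suppose that $\psi:=\sum_i\psi_i+g\circ h$ is finite at $\bar x$. Then $x^*\in\partial\psi(\bar x)$ if and only if there exist $x^*_{i,n}\in\partial\psi_i(x_{i,n})$, $y_n^*\in\partial g(y_n)$, $(u_n,v_n)\in\operatorname{epi}h$, $v_n^*\in-Y_+^*$ and $u_n^*\in\partial(-v_n^*\circ h)(u_n)$ such that $\langle v_n^*,h(u_n)-v_n\rangle=0$ and*

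$$\begin{cases}
x_{i,n},u_n\to\bar x,\qquad y_n,v_n\to h(\bar x),\qquad\sum_ix^*_{i,n}+u_n^*\to x^*,\qquad y_n^*+v_n^*\to0,\\
\psi_i(x_{i,n})-\langle x^*_{i,n},x_{i,n}-\bar x\rangle\to\psi_i(\bar x),\qquad g(y_n)-\langle y_n^*,y_n-h(\bar x)\rangle\to g(h(\bar x)),\\
\langle u_n^*,u_n-\bar x\rangle+\langle v_n^*,v_n-h(\bar x)\rangle\to0.
\end{cases}$$

*Proof.* $(\Longrightarrow)$ For $\xi=(x_1,\dots,x_m,y,u,v)\in X^m\times Y\times X\times Y$, put $F(\xi):=\sum_i\psi_i(x_i)+g(y)$ if $(u,v)\in\operatorname{epi}h$, and $F(\xi):=+\infty$ otherwise. Let $L$ be the closed subspace defined by $x_1=\dots=x_m=u$ and $y=v$, and let $\bar\xi$ be its point with $(u,v)=(\bar x,h(\bar x))$. Put $A:=\operatorname{epi}F$ and $B:=L\times\mathbb R$.

For $(\xi,r)\in A\cap B$ we have $r\ge\psi(u)\ge F(\bar\xi)+\langle x^*,u-\bar x\rangle$. So Theorem 3.1 applies at $\bar z=(\bar\xi,F(\bar\xi))$ to the functional $z^*(\xi,r):=\langle x^*,u\rangle-r$.

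Since $b_n^*$ vanishes on the subspace $B$, the restriction of $a_n^*-z^*$ to $B$ tends to $0$ in norm. For large $n$ we can therefore write $a_n=(\xi_n,r_n)$ and $a_n^*=t_n(\xi_n^*,-1)$, with $0<t_n\to1$. The components of $\xi_n$ and $\xi_n^*$ then satisfy the first line of limits.

Normality to $A$ gives $r_n=F(\xi_n)$ and $\xi_n^*\in\partial F(\xi_n)$. The function $F$ is a sum of $m+2$ functions of separate variables, so this inclusion and Lemma 2.1 ii) give the required inclusions and the equality. Finally,

$$F(\bar\xi)-F(\xi_n)+\langle\xi_n^*,\xi_n-\bar\xi\rangle=t_n^{-1}\langle a_n^*,a_n-\bar z\rangle\to0.$$

The left-hand side splits in the same way into $m+2$ nonnegative terms. Each tends to $0$, which gives the remaining limits.

$(\Longleftarrow)$ Let $\psi(x)$ be finite. Add the subgradient inequalities for the $\psi_i$ tested at $x$, the one for $g$ tested at $h(x)$, and the inequality of Lemma 2.1 iii) for $h$. In the limit, $\psi(x)\ge\psi(\bar x)+\langle x^*,x-\bar x\rangle$. □

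We now return to the printed equality (11). The necessity part of [7, Theorem 4.2] holds with it too.

**Proposition 5.2.** *Assume (H), and let $\bar x$ be efficient. Then there exist sequences satisfying the conditions of Theorem 4.1 with (11) in place of the equality in (7).*

*Proof.* We use the notation of the proof of Theorem 4.1 and put $e:=(1,\dots,1)$. By (10), every $(x,y,\alpha)\in A\cap B$ satisfies $0=\varphi_i(x)\le\alpha_i\le0$. We may therefore run that proof with $z^*=(-s^*,0,-e)$. It gives (4)–(9), except that now $\gamma_n+\lambda_n\to-e$. Discarding finitely many terms, we have $\lambda_{1,n}\le-1/2$.

The two terms of the equality in (6) are nonpositive, so both vanish. Taking $a=a_n$ in (2) shows that $\|b_n^*\|\le n$, and we deduced from (3) that $n\|a_n-b_n\|\to0$. Hence

$$\rho_n:=\langle v_n^*,v_n\rangle=\langle v_n^*,v_n-y_n\rangle+\langle v_n^*+y_n^*,y_n\rangle\to0 .$$

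Replace $(\alpha_n,\gamma_n)$ by $(0,\gamma_n+e)$, which restores (8). Then replace $\beta_{1,n}$ by $\beta_{1,n}+\rho_n/\lambda_{1,n}$, which turns the equality in (7) into (11). Both changes preserve the other conditions. □

The sufficiency part fails with (11), so the correction is needed.

**Example.** Let $X=\mathbb R^2$, $Y=\mathbb R$, $Y_+=\mathbb R_+$, $h\equiv0$, $C=\{0\}\times\mathbb R_+$, $p=2$, $g_1=g_2=1$ and

$$f_1(s,t)=t,\qquad f_2(s,t)=\sqrt{s^2+t^2}-t .$$

Then (H) holds. The point $\bar x=(0,1)$ is not efficient, since it is dominated by $(0,0)$. Put $\theta_n:=1/n$ and $\mu_n:=1/(1-\cos\theta_n)$, and choose

$$x_{i,n}=w_{i,n}=c_n=\bar x,\qquad x^*_{1,n}=(0,1),\qquad x^*_{2,n}=w^*_{i,n}=(0,0),\qquad c_n^*=(-\mu_n\sin\theta_n,0),$$

$$u_n=(\sin\theta_n,\cos\theta_n),\qquad u_n^*=\mu_n\nabla f_2(u_n)=(\mu_n\sin\theta_n,-1),$$

$$y_n=0,\quad v_n=1/n,\quad y_n^*=-v_n^*=n,\quad\alpha_n=0,\quad\beta_n=(0,1/\mu_n),\quad\gamma_n=-\lambda_n=(0,\mu_n).$$

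Conditions (4), (5), (6), (8) and the inclusion in (7) are immediate. Equality (11) holds because $\varphi_2(u_n)=1/\mu_n$. The first two expressions in (9) vanish, and the third equals $2-1-1=0$. Thus all the printed conditions hold at a point that is not efficient.
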